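# CLASS-SPECIFIC CONFORMAL PREDICTION WHEN LABELS INTERACT: INDEPENDENT DRAWS FOR SUBSTITUTES, A SHARED DRAW FOR COMPLEMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under diluted bandit feedback, a learner displays a set of labels and learns only whether the set succeeded. DCCP obtains class-specific coverage from this bit by including each of the $K$ labels independently, assuming that success means containing one true label. We ask how the inclusion draws should be *coupled* when success is an unknown monotone function of the set. If labels are substitutes, DCCP without modification covers all $2^K$ groups of labels simultaneously, with error $O(K/\sqrt T)$ after $T$ steps. If labels are complements, it can fail for every choice of scores. We give a coupling with the same inclusion probabilities that covers all groups for complements at the same rate. A single learner handles either kind of stream, without being told which, within $O(K^2\log K)$ steps. Mixing the two kinds is much harder for every learner. When each instance involves at most $r$ labels, with $r$ even, the necessary and sufficient horizon is $\Theta(K^r)$. Without this restriction it is $2^{\Theta(K)}$.

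## 1 INTRODUCTION

The success of a prediction set need not come down to one label. A support request may be resolved by any of several answers, so the labels act as *substitutes*. A patient with two infections may recover only if both are treated, so the labels act as *complements*. Some patients recover untreated, and some do not recover under any treatment. In all these cases the log records one bit, and the bit does not say which mechanism produced it.

Anonymous (2027) introduced Diluted-bandit Class-specific Conformal Prediction (DCCP) for such logs. It models the bit as membership of a single true label and randomizes each label independently. In that model, coverage and expected size at given thresholds depend only on the marginal inclusion probabilities. Independence is there to make estimation possible. We show that once labels interact, the joint law of the draws also determines what is covered.

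Two lines of work relax the single-label model. One controls a single observed success rate or loss (Feldman et al., 2023; Gollapudi et al., 2026), without attributing it to labels. The other allows several labels per instance but observes label sets during calibration (Cauchois et al., 2021; Javanmardi et al., 2023). To our knowledge, neither gives label-wise guarantees from the bit when labels interact.

We contribute the following. i) **Substitutes**: DCCP's $K$ threshold updates enforce $2^K$ coverage constraints for every stream of submodular responses. ii) **Complements**: DCCP under-covers, and a shared draw restores all $2^K$ constraints at the same rate. iii) **Adaptation**: the kind of interaction need not be known. iv) **The cost of mixing**: matching bounds show that streams containing both kinds need a horizon that grows exponentially with the order of interaction.

Section 2 defines the problem, Section 3 describes the algorithms, and Section 4 states the results. The paper is theoretical, and all proofs appear in the Appendix.

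## 2 PRELIMINARY

### 2.1 Coverage without a True Label

Let $\mathcal Y=\{1,\dots,K\}$ and $\alpha\in(0,1/2]$. At step $t$, the environment chooses an input $X_t$ and a hidden nondecreasing *response* $f_t:2^{\mathcal Y}\to[0,1]$. Both may depend on the past. The learner sees $X_t$, displays $C_t\subseteq\mathcal Y$, and receives a fresh draw $R_t\sim\mathrm{Bernoulli}(f_t(C_t))$.

Write $Z_t^k=\mathbb 1\{k\in C_t\}$ and $\partial_kf(C)=f(C\cup\{k\})-f(C\setminus\{k\})$. A response is *submodular* (substitutes) if every $\partial_kf$ is nonincreasing in $C$, and *supermodular* (complements) if every $\partial_kf$ is nondecreasing. For a hidden set $Y$, examples are $\mathbb 1\{Y\cap C\ne\emptyset\}$ and $\mathbb 1\{Y\subseteq C\}$, respectively. A single-label response is both.

The *coverage* of a group $S\subseteq\mathcal Y$ is the benefit its labels delivered, divided by the benefit they could have delivered:

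$$\mathrm{Cov}(S)=\frac{\sum_t[f_t(C_t)-f_t(C_t\setminus S)]}{N(S)},\qquad N(S)=\sum_t[f_t(C_t\cup S)-f_t(C_t\setminus S)].$$

For binary responses, this is the success rate among the instances whose outcome hinged on $S$. With one true label $Y_t$, it is the usual coverage conditional on $Y_t\in S$. We work with the *deficit* $D(S)=N(S)\,(1-\alpha-\mathrm{Cov}(S))$, that is,

$$D(S)=\sum_{t=1}^Td_t(S),\qquad d_t(S)=(1-\alpha)f_t(C_t\cup S)+\alpha f_t(C_t\setminus S)-f_t(C_t).\tag{1}$$

With one true label, $D$ is additive, so covering every class covers every group. Interaction breaks this additivity.

### 2.2 Prediction Sets with Outcome Feedback

Diluted feedback is due to Batra & Manwani (2021). Gollapudi et al. (2026) allow a general success bit and attain one overall target, given actions that are sure to succeed and sure to fail. Wang et al. (2026) treat marginal coverage with flipped bits. Straitouri & Gomez Rodriguez (2024) study counterfactual outcomes of prediction sets in order to select the best of a nested family. Table 1 compares the guarantees.

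Table 1: Guarantees from a set-level bit

| Work | Meaning of the bit | Guarantee |
|---|---|---|
| Gollapudi et al. (2026) | General success | Overall |
| Wang et al. (2026) | One label, corrupted | Overall |
| Anonymous (2027) | One label | Every class |
| This paper | Substitutes or complements, with noise | Every group of classes |

Several of our tools are classical. The inequalities behind Proposition 2 come from Nemhauser et al. (1978), Edmonds (1970) and Shapley (1971). Hazan & Kale (2012) estimate increments along a chain from one query. Our estimator combines the integral formula of Owen (1972) with the arcsine weights of Tardos (2003), whose discrete analogue Li & Yu (2024) use for Shapley values. The threshold analysis builds on the telescoping argument of Gibbs & Candès (2021). The lower bound hides a bipartition as in Feige et al. (2011), and its power of $K$ parallels polynomial bandits (Huang et al., 2021).

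## 3 METHOD

We process one instance per step. The scores $s_t^k\in[-\bar s,\bar s]$ are arbitrary functions of $X_t$ and the observed past, so the base model may be trained online. As in DCCP, the inclusion probabilities are $\rho_t^k=\rho_t^k(\tau_{t-1}^k)$, where

$$\rho_t^k(\tau)=\mathrm{clip}\Big(\frac1{1+e^{(\tau-s_t^k)/h}},\,c,\,1-c\Big).$$

We take $h>0$ and $0<c\le\alpha/2$, which includes DCCP's default floor. Put $\bar\tau=\bar s+h\log\frac{1-c}c$, and start from any thresholds with $|\tau_0^k|\le\bar\tau$. We drop the index $t$ when describing one step.

### 3.1 Two Couplings of the Randomized Set

The **independent coupling** is DCCP's: the draws $Z^k\sim\mathrm{Bernoulli}(\rho^k)$ are independent.

The **shared coupling** orders the labels and cuts the order at one random level.

1. Form a core $A$ by including each $k$ independently with probability $(\rho^k-c)/(1-2c)$.
2. Set $I_k=(-1,0)$ if $k\in A$, and $I_k=(0,1)$ otherwise. Draw independent arrival times $a_k\sim\mathrm{Unif}(I_k)$.
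3. Independently, draw $\Theta$ with density $1/(\pi\sqrt{\theta(1-\theta)})$ on $(0,1)$. Set $V$ to $\Theta-1$, $0$ or $\Theta$, with probabilities $2c$, $1-4c$ and $2c$.
4. Display $C=\{k:a_k\le V\}$.

Since $\mathbb E\Theta=1/2$, a core label is dropped with probability $c$, and any other label is added with probability $c$. Hence $\mathbb P(k\in C)=\rho^k$ under both couplings.

### 3.2 The Credits and Their Estimators

Each coupling gives label $k$ an unobserved *credit* $\delta^k\in[0,1]$, which takes the place of the one-hot label. It also gives an observed update $g^k$.

For the independent coupling, let $\widehat R\in[0,1]$ be any baseline fixed before the draws, and set

$$\delta^k=\partial_kf(C),\qquad \Delta^k=\frac{Z^k-\rho^k}{\rho^k(1-\rho^k)}(R-\widehat R),\qquad g^k=\Delta^k(1-\alpha-\rho^k).\tag{2}$$

Here $\Delta^k$ and $g^k$ are exactly DCCP's estimator and update.

For the shared coupling, let $P_k=\{j:a_j<a_k\}$ and $H(v)=\mathbb P(V\ge v)$, and set

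$$\delta^k=\partial_kf(P_k),\qquad \Delta^k=\frac{\pi\,\mathbb 1\{V\in I_k\}}{2c}\,\frac{Z^k-\Theta}{\sqrt{\Theta(1-\Theta)}}\Big(R-\frac12\Big),\qquad g^k=\Delta^k(1-\alpha-H(V)).\tag{3}$$

With one true label, both credits equal $\mathbb 1\{Y=k\}$. Either $\Delta^k$ can therefore serve as the weight in DCCP's cross-entropy loss.

### 3.3 Calibration and the Choice of Coupling

Both couplings use the update $\tau_t^k=\tau_{t-1}^k-\eta g_t^k$. When the kind of interaction is unknown, the learner estimates

$$\kappa_t=\mathbb E_Uf_t(U)-\tfrac12[f_t(\emptyset)+f_t(\mathcal Y)],$$

where $U$ is a uniformly random subset. This quantity is nonnegative for substitutes and nonpositive for complements. The audits that estimate it include each label with probability $1-\alpha$, like the training rounds of Wang et al. (2026).

**Algorithm 1: Calibration with an unknown kind of interaction**

Set $b=\sqrt{2T\log(2T)}/(c\alpha)$. Start uncommitted, with the independent coupling. For $t=1,\dots,T$:

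1. If uncommitted, make the step an audit with probability $c$.
2. In an audit, display $\emptyset$, a uniform $U$, or $\mathcal Y$, with probabilities $\alpha/2$, $\alpha$ and $1-3\alpha/2$. Set $\hat\kappa_t$ to $-R_t/(c\alpha)$, $R_t/(c\alpha)$ or $-R_t/(c(2-3\alpha))$, respectively. Set $g_t=0$.
3. Otherwise, draw $C_t$ from the current coupling, compute $g_t$ by (2) or (3), and set $\hat\kappa_t=0$.
4. Update $\tau_t=\tau_{t-1}-\eta g_t$.
5. The first time $|\sum_{u\le t}\hat\kappa_u|>b$, commit permanently: to the independent coupling if the sum is positive, and to the shared coupling otherwise.

## 4 THEORETICAL ANALYSIS

Let $\mathcal F_t$ contain everything through step $t$, and let $\mathbb E_t$ condition on $(\mathcal F_{t-1},X_t,f_t)$. Define

$$\lambda_t^k=\delta_t^k(1-\alpha-Z_t^k),\qquad \mathcal E=\frac{2\bar\tau}\eta+4\sqrt{T/c}.$$

The step size $\eta=\bar\tau\sqrt{c/T}$ gives $\mathcal E=6\sqrt{T/c}$.

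### 4.1 Failure of Independent Draws

**Proposition 1.** *Suppose $f_t(C)=\mathbb 1\{Y_t\subseteq C\}$ with $|Y_t|=r$ at every step. For any scores, DCCP's expected success rate is at most*

$$\min\Big\{\frac{1-\alpha+K\mathcal E/T}{1-\alpha+r\alpha},\ (1-c)^r\Big\}.$$

At a 90% target, the first bound tends to about 82% for $r=2$ and to 50% for $r=9$, for any fixed floor. The second shows that no thresholds can repair the failure once $(1-c)^r<1-\alpha$.

### 4.2 Credit and Estimator Properties

**Proposition 2** (Credits dominate deficits)**.** *The inequality*

$$d_t(S)\le\sum_{k\in S}\lambda_t^k\tag{4}$$

*holds for all $S$ under the independent coupling if $f_t$ is submodular, and under the shared coupling if $f_t$ is supermodular. For any response, it is an equality for singletons under the independent coupling, and for $S=\mathcal Y$ under the shared coupling.*

**Proposition 3.** *Under either coupling:*

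*(i) Unbiasedness: $\mathbb E_t\Delta_t^k=\mathbb E_t\delta_t^k$ and $\mathbb E_tg_t^k=\mathbb E_t\lambda_t^k$.*

*(ii) Second moment: $\mathbb E_t(g_t^k)^2\le4/(3c)$.*

*(iii) Drift: $\mathbb E_tg_t^k\le0$ if $\rho_t^k=1-c$, and $\mathbb E_tg_t^k\ge0$ if $\rho_t^k=c$.*

Thus $K$ estimable quantities bound $2^K$ counterfactual ones, and the variance of each estimate does not grow with $K$.

### 4.3 Coverage Guarantee

Say that a learner *covers all groups with error $\mathcal E$* if there are random variables $\zeta^k\ge0$ with $\mathbb E\zeta^k\le\mathcal E$ such that

$$D(S)\le\sum_{k\in S}\zeta^k\qquad\text{simultaneously for all }S\subseteq\mathcal Y.$$

**Theorem 1** (Group coverage)**.** *The following hold for any adaptive stream and any bounded scores.*

*(i) Under the independent coupling, $\mathbb E|D(\{k\})|\le\mathcal E$ for every $k$. If all responses are submodular, the learner covers all groups with error $\mathcal E$.*

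*(ii) Under the shared coupling, $\mathbb E|D(\mathcal Y)|\le K\mathcal E$. If all responses are supermodular, the learner covers all groups with error $\mathcal E$.*

With the matching coupling and the step size above, $\mathbb E\max_SD(S)/T\le6K/\sqrt{cT}$. Coverage of $S$ is then at least $1-\alpha-o(1)$ whenever $N(S)\gg|S|\sqrt T$. The two-sided bounds show that this is not achieved by over-covering everything: coverage is exact for each class in (i), and exact overall in (ii).

Two special cases of (i) give new guarantees for DCCP itself.

- **Several acceptable labels.** If $f_t(C)=\mathbb 1\{Y_t\cap C\ne\emptyset\}$, then $\sum_{t:Y_t\cap S\ne\emptyset}(1-\alpha-R_t)\le D(S)$. So the success target holds among the instances with an acceptable label in $S$, for every $S$.
- **Unknown noise.** If $f_t(C)=p_t+q_{Y_t}\mathbb 1\{Y_t\in C\}$, then $D(\{k\})=q_k\sum_{t:Y_t=k}(1-\alpha-Z_t^k)$. So DCCP covers the true label class by class without knowing the baselines $p_t$ or the efficacies $q_k>0$.

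Call a stream *pure* if its responses are all submodular or all supermodular.

**Theorem 2** (Unknown kind)**.** *Algorithm 1 satisfies the conclusions of Theorem 1(i) on submodular streams and those of Theorem 1(ii) on supermodular streams, with $\mathcal E$ replaced by $\mathcal E+16b+10$.*

### 4.4 Prediction Set Size

At equal thresholds, the two couplings have equal expected size. They also obey the same bound while learning.

**Theorem 3** (Size)**.** *Use either coupling. Let $\tau_\star^k\le\tau_0^k$ and $\mu\ge0$ satisfy*

$$\mathbb E[g_t^k\mid\mathcal F_{t-1}]\le-\mu\min\{\tau_\star^k-\tau_{t-1}^k,\,h\}\qquad\text{whenever }\tau_{t-1}^k<\tau_\star^k.\tag{5}$$

*Then*

$$\frac1T\sum_t\mathbb E\Big[|C_t|-\sum_k\rho_t^k(\tau_\star^k)\Big]\le\frac Kh\sqrt{\frac4{3c}\min\Big\{\eta^2T,\frac\eta{2\mu}\Big\}}.$$

On an i.i.d. single-label stream with fixed scores, both couplings have the same mean update. Calibrated thresholds satisfy (5) with $\mu=0$, and $\mu>0$ is a local form of DCCP's non-degeneracy condition. In that case the shared coupling keeps DCCP's $O(KT^{-1/4})$ bound on excess size.

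When labels interact, Proposition 3 gives (5) with $\mu=0$ provided $\rho_t^k(\tau_\star^k)=1-c$ whenever $f_t$ depends on $k$. Taking $\tau_0^k=\bar\tau$ and $\eta\asymp T^{-3/4}$ then makes both the coverage error and the excess size vanish. So scores that separate relevant from irrelevant labels still produce small sets.

### 4.5 Streams That Mix the Two Kinds

A learner with horizon $T$ is *$\varepsilon$-accurate* on a family of i.i.d. streams if it meets two requirements:

- $\mathbb ED(S)\le\varepsilon T$ for every group $S$ and every stream in the family;
- $\mathbb ED(\mathcal Y)\ge-\varepsilon T$ on every i.i.d. single-label stream.

The second requirement excludes always displaying $\mathcal Y$. For fixed $\varepsilon$ and $\alpha$, Theorem 2 gives accuracy on all pure streams at $T=O(K^2\log K)$, whatever the order of interaction.

Let $\mathcal M$ be the family of i.i.d. streams in which each individual response is submodular or supermodular. Let $\mathcal M_r$ be the subfamily in which each response depends on at most $r$ labels.

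**Theorem 4** (The cost of mixing)**.** *Let $K$ be even.*

*(i) Fix an even $r\ge2$ and $0<\varepsilon\le\alpha/(12r^22^{3r/2})$. Any $\varepsilon$-accurate learner on $\mathcal M_r$ has $T\ge aK^r$, and one exists for every $T\ge a'K^r$. The constants $a,a'>0$ depend only on $r,\alpha,\varepsilon$.*

*(ii) Fix $0<\varepsilon\le\alpha/384$. Any $\varepsilon$-accurate learner on $\mathcal M$ has $T\ge(\alpha/384)^2e^{K/64}$, and a horizon of $2^{O(K)}$ suffices.*

The lower bounds apply to every coupling and every update rule. In the hard streams, the curvatures of the two kinds cancel on average and conceal a group that is under-covered.

For general monotone responses, a safety margin does not avoid the obstruction.

**Proposition 4.** *Suppose a learner has expected miss rate at least $m>0$ when the input is constant and the single true label is uniform. Then, for some fixed monotone response and some group $S$,*

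$$\mathbb ED(S)/T\ge m/4-2T(1-m/4)^{\lfloor mK/4\rfloor}.$$

## 5 CONCLUSION

Class-specific calibration from one bit does not need a single true label. Independent draws protect every group when labels are substitutes, and a shared draw does so when they are complements. Either case needs a horizon of order $K^2$, while their mixture needs order $K^r$ for interactions of even order $r$.

Our bounds hold in expectation, and we do not prove that the sets are smallest possible when labels interact. We also assume that adding a label never hurts. Removing that assumption would allow users who perform worse with longer lists.

## A PROOFS

### A.1 Credits and Estimation

**Proof of Proposition 2.** Inequality (4) is $1-\alpha$ times the first of the following inequalities, minus $\alpha$ times the second:

$$f(C\cup S)-f(C)\le\sum_{k\in S\setminus C}\delta^k,\qquad f(C)-f(C\setminus S)\ge\sum_{k\in S\cap C}\delta^k.$$

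To prove them, add the labels of $S\setminus C$ to $C$ one at a time, and likewise add those of $S\cap C$ to $C\setminus S$.

In the first process, each $k$ joins a superset of $C$. In the second, it joins a subset of $C$. Submodularity gives both inequalities for $\delta^k=\partial_kf(C)$.

Under the shared coupling, add the labels in arrival order. Since $C$ is an initial segment of this order, $k$ joins a subset of $P_k$ in the first process and a superset of $P_k$ in the second. Supermodularity gives both inequalities for $\delta^k=\partial_kf(P_k)$.

The singleton equality is immediate from (1). The equality for $\mathcal Y$ follows by telescoping along the arrival order. □

**Proof of Proposition 3.** We have $f(C)=f(C\setminus\{k\})+Z^k\partial_kf(C)$. If $Z^k\sim\mathrm{Bernoulli}(\theta)$ is independent of the other draws, it follows that for any constant $u$,

$$\mathbb E[(Z^k-\theta)(R-u)]=\theta(1-\theta)\,\mathbb E\,\partial_kf(C).\tag{6}$$

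*Independent coupling.* Equation (6) gives $\mathbb E_t\Delta^k=\mathbb E_t\delta^k$. Since $\delta^k$ is independent of $Z^k$,

$$\mathbb E_t\lambda^k=(1-\alpha-\rho^k)\,\mathbb E_t\delta^k=\mathbb E_tg^k.$$

This proves (i) and (iii). Also $\mathbb E_t(g^k)^2\le1/(c(1-c))\le4/(3c)$, because $c\le1/4$.

*Shared coupling.* Condition additionally on $A$, and put $m(v)=\mathbb E\,\partial_kf(\{j\ne k:a_j\le v\})$. Given $V=v\in I_k$, with corresponding value $\Theta=\theta$, the draws are independent and $Z^k\sim\mathrm{Bernoulli}(\theta)$. By (6),

$$\mathbb E[\Delta^k\mid V=v]=\frac\pi{2c}\sqrt{\theta(1-\theta)}\,m(v).$$

The factor in front of $m(v)$ is the reciprocal of the density of $V$ on $I_k$. Moreover, $a_k$ is uniform on $I_k$ and $\mathbb E[\delta^k\mid a_k=v]=m(v)$. So for every bounded $\varphi$,

$$\mathbb E[\Delta^k\varphi(V)]=\int_{I_k}m(v)\varphi(v)\,dv=\mathbb E[\delta^k\varphi(a_k)].$$

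Given all arrival times, $\delta^k$ is fixed and $Z^k$ has mean $H(a_k)$. Taking $\varphi=1$ and $\varphi=1-\alpha-H$ proves (i). For (ii),

$$\mathbb E(g^k)^2\le2c\cdot\frac{\pi^2}{4c^2}\cdot\frac14=\frac{\pi^2}{8c}<\frac4{3c}.$$

If $\rho^k=1-c$, then $k\in A$, so $H(a_k)\ge1-2c\ge1-\alpha$. If $\rho^k=c$, then $k\notin A$, so $H(a_k)\le2c\le1-\alpha$. Since $\delta^k\ge0$, (iii) follows. □

### A.2 Coverage

**Lemma 1.** *Suppose every step has $\delta_t^k\in[0,1]$ and $\mathbb E_tg_t^k=\mathbb E_t\lambda_t^k$, and satisfies Proposition 3(ii) and (iii). Then $L^k=\sum_t\lambda_t^k$ satisfies $\mathbb E|L^k|\le\mathcal E$.*

*Proof.* Drop the index $k$. Put

$$B_n=\sum_{t\le n}\mathbb E_tg_t,\qquad M_n=\sum_{t\le n}(g_t-\mathbb E_tg_t),\qquad M^*=\max_{n\le T}|M_n|.$$

Then $\tau_n=\tau_0-\eta(B_n+M_n)$. If $B_n>2\bar\tau/\eta+M^*$, then $\tau_n<-\bar\tau$. This forces $\rho_{n+1}=1-c$, and hence $B_{n+1}\le B_n$. The symmetric statement holds below $-2\bar\tau/\eta-M^*$. The increments of $B$ have magnitude at most 1, so on every path

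$$|B_T|\le2\bar\tau/\eta+M^*+1.$$

Doob's $L^2$ inequality gives $\mathbb EM^*\le2\sqrt{4T/(3c)}$. The difference $L-B_T$ is a sum of martingale differences with variances at most $1/4$, so $\mathbb E|L-B_T|\le\sqrt T/2$. Adding these bounds and using $c\le1/4$ proves the claim. □

**Proof of Theorem 1.** Sum Proposition 2 over $t$, take $\zeta^k=|L^k|$, and apply Lemma 1. □

**Proof of Proposition 1.** For these responses,

$$\sum_kd_t(\{k\})=(1-\alpha)\mathbb 1\{|Y_t\setminus C_t|=1\}-r\alpha R_t\le1-\alpha-(1-\alpha+r\alpha)R_t.$$

By Theorem 1(i), the left side summed over $t$ has expectation at least $-K\mathcal E$. This gives the first bound. The second follows from independence and $\rho^k\le1-c$. □

**Proof of Theorem 2.** *Small $|\kappa_t|$ forces near additivity.* Let $f$ be submodular, and put $\psi(S)=f(S)+f(S^c)-f(\emptyset)-f(\mathcal Y)$. This function is submodular, is invariant under complementation, and vanishes at $\emptyset$. The complement of $U\triangle U'$ is the disjoint union of $U\cap U'$ and $(U\cup U')^c$. Therefore

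$$\psi(U\triangle U')\le\psi(U\cap U')+\psi(U\cup U')\le\psi(U)+\psi(U').$$

Taking $U$ uniform and $U'=U\triangle S$ gives $\psi(S)\le2\mathbb E\psi(U)=4\kappa$. This is the random-set bound of Feige et al. (2011).

Put $\ell^k=\partial_kf(\{1,\dots,k-1\})$ and $e(S)=f(S)-f(\emptyset)-\sum_{k\in S}\ell^k$. Submodularity gives $e\ge0$, and $e(S)+e(S^c)=\psi(S)$. Hence $0\le e\le4\kappa$. For supermodular $f$, apply the same argument to $-f$. In both cases, (1) gives, for any displayed set,

$$\Big|d(S)-\sum_{k\in S}\ell^k(1-\alpha-Z^k)\Big|\le4|\kappa|.\tag{7}$$

*Before commitment.* In an audit, define $\delta_t^k=\ell_t^k$. Let $\mathbb E_t$ also condition on whether step $t$ is an audit. An audit has $\mathbb E_t\lambda_t^k=0=g_t^k$, so Lemma 1 applies to the whole run.

In an audit, apply (7) to $S$. In any other uncommitted step, apply it to $S$ and to each of its singletons. Both cases give

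$$\Big|d_t(S)-\sum_{k\in S}\lambda_t^k\Big|\le8|S|\,|\kappa_t|.\tag{8}$$

*The commitment.* Let $\nu$ be the commitment time, or $T$ if there is none. For $t\le\nu$, averaging also over the audit decision, $\hat\kappa_t$ has conditional mean $\kappa_t$ and magnitude at most $1/(c\alpha)$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-1/T$,

$$\max_{n\le\nu}\Big|\sum_{t\le n}(\hat\kappa_t-\kappa_t)\Big|\le b.$$

On a pure stream, the $\kappa_t$ all have one sign. On this event, any commitment is therefore to the matching coupling, and $\sum_{t\le\nu}|\kappa_t|\le2b+1$. Use (8) through step $\nu$ and Proposition 2 afterwards. Each summed inequality or equality then holds up to an error of $8(2b+1)|S|$.

Off this event, the error is at most $2T|S|$. The extra error per label thus has expectation at most $16b+10$. □

### A.3 Prediction Set Size

**Proof of Theorem 3.** Fix $k$, and put $e_t=(\tau_\star^k-\tau_t^k)_+$ and $w_t=\min\{e_t,h\}$. We have $e_0=0$ and $e_t\le|e_{t-1}+\eta g_t^k|$. By (5) and Proposition 3(ii),

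$$\mathbb Ee_t^2\le\mathbb Ee_{t-1}^2-2\eta\mu\,\mathbb Ew_{t-1}^2+\frac{4\eta^2}{3c}.$$

Summing this inequality, with and without its middle term, gives

$$\frac1T\sum_t\mathbb Ew_{t-1}^2\le\frac4{3c}\min\Big\{\eta^2T,\frac\eta{2\mu}\Big\}.$$

The function $\rho_t^k(\cdot)$ is nonincreasing, $1/(4h)$-Lipschitz and valued in $[0,1]$. Hence $\rho_t^k-\rho_t^k(\tau_\star^k)\le w_{t-1}/h$. Apply Cauchy–Schwarz and sum over $k$. □

### A.4 Lower Bounds for Mixed Streams

**Proof of the lower bounds in Theorem 4.** Keep the input constant. Let $S$ be a uniformly random set of size $K/2$, with signs $\sigma_k=1$ on $S$ and $\sigma_k=-1$ elsewhere. For a set $C$, put

$$x=\frac{2|C\cap S|}K,\qquad y=\frac{2|C\setminus S|}K,\qquad z=\frac{x+y}2,\qquad v=x-y.$$

Note that $|v|\le2\min\{z,1-z\}$. We build streams with mean response $z+\phi(v)$. At each step, draw a fresh uniform sign $\xi$.

*The stream in $\mathcal M$.* Take

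$$f(C)=z+\frac\xi2z(1-z)+\phi(v),\qquad\phi(v)=\frac18\Big(|v|-\frac14\Big)_+^2.$$

The first two terms have first differences at least $1/(2K)$ and mixed second differences $-\xi/K^2$. The corresponding differences of the last term have magnitudes at most $3/(8K)$ and $1/K^2$. So $f$ is monotone, submodular when $\xi=1$, and supermodular when $\xi=-1$.

*The stream in $\mathcal M_r$.* Draw fresh independent uniform labels $i_1,\dots,i_r$. Let $u_j=\mathbb 1\{i_j\in C\}$, with average $\bar u$, and take

$$f(C)=\bar u+\frac\xi2\bar u(1-\bar u)+\frac1{4r^2}\prod_{j=1}^{r/2}\Big[-\sigma_{i_{2j-1}}\sigma_{i_{2j}}(u_{2j-1}-u_{2j})^2\Big].$$

As a function of $u$, the first two terms have first differences at least $1/(2r)$ and mixed second differences $-\xi/r^2$. Those of the last term have magnitudes at most $1/(4r^2)$ and $1/(2r^2)$. The map $C\mapsto u$ preserves unions and intersections, so $f$ is monotone and of the kind given by $\xi$. The brackets are independent, each with mean $v^2/2$. Hence $\phi(v)=v^r/(4r^22^{r/2})$.

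In both constructions $f(\emptyset)=0$ and $f(\mathcal Y)=1$. Also $\phi$ is even, is nondecreasing on $[0,1]$, and satisfies $0\le\phi(v)\le|v|/8$. Put $\gamma=\alpha\phi(1/2)$. The hypotheses of the theorem say that $\varepsilon\le\gamma/3$.

*The hidden deficit.* Given $S$ and the displayed set, the mean of $d_t(S)$ is

$$\frac{1-\alpha-x}2+(1-\alpha)\phi(1-y)+\alpha\phi(y)-\phi(v)\ \ge\ \frac{1-\alpha-x}2+\gamma-\phi(v),$$

because one of $y$ and $1-y$ is at least $1/2$. The same bound holds for $S^c$, with $y$ in place of $x$.

Let $\mathbb P_1$ be the joint law of $S$ and the transcript, and put $W=\frac1T\sum_t[1-\alpha-z_t-2\phi(v_t)]$. Accuracy for $S$ and $S^c$ gives

$$2\varepsilon\ge2\gamma+\mathbb E_{\mathbb P_1}W.\tag{9}$$

*Comparison with a single label.* Let $\mathbb P_0$ be the joint law when the stream instead has one uniform true label. The mean response is then $z$, and $S$ is independent of the transcript. Define

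$$\beta=\max_{C\ne\emptyset,\mathcal Y}\frac{\mathbb E_S\,\phi(v)^2}{z(1-z)}.$$

For $C=\emptyset$ or $\mathcal Y$ we have $\phi(v)=0$. The second accuracy requirement and Cauchy–Schwarz give $\mathbb E_{\mathbb P_0}W\ge-\varepsilon-\sqrt\beta$.

Since $0\le\phi(v)\le(1-z)/4$, the Bernoulli divergence satisfies

$$\mathrm{kl}(z,z+\phi)\le\frac{\phi^2}{(z+\phi)(1-z-\phi)}\le\frac{4\phi^2}{3z(1-z)}.$$

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le4T\beta/3$. The range of $W$ has length at most 2. Pinsker's inequality and (9) now give

$$\gamma\le2\gamma-3\varepsilon\le\sqrt\beta+2\sqrt{2T\beta/3}\le3\sqrt{T\beta}.$$

Thus $T\ge\gamma^2/(9\beta)$.

*Bounding $\beta$.* Let $n=\min\{|C|,K-|C|\}$, so that $z(1-z)\ge n/(2K)\ge|v|/4$. Up to sign, $Kv/2$ is a sum of $n$ signs sampled without replacement from a balanced population. By Hoeffding (1963, Theorem 4), the mean of any continuous convex function of this sum is at most its value for independent signs.

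For $\mathcal M_r$, this gives $\mathbb Ev^{2r}\le(2/K)^{2r}(2r-1)!!\,n^r\le(4rn/K^2)^r$. Since $n\le K/2$, we get $\beta\le4(2r/K)^r$.

For $\mathcal M$, it gives $\mathbb P(|v|>1/4)\le2e^{-K^2/(128n)}\le2e^{-K/64}$. Since $\phi(v)^2/(z(1-z))\le1/16$, we get $\beta\le e^{-K/64}$. Both lower bounds follow. □

**Proof of Proposition 4.** Choose $S$ uniformly among the sets of size $j=\lfloor mK/4\rfloor$. With $z=|C|/K$, take the monotone response

$$f(C)=\max\{z,\ (1-m/4)\mathbb 1\{S\subseteq C\}\}.$$

Couple this run with the uniform single-label run. They agree until a displayed set contains $S$ and has $z<1-m/4$. The probability that this ever happens is at most $p=T(1-m/4)^j$.

Otherwise, every step has $f(C_t)=z_t$, $f(C_t\cup S)\ge1-m/4$ and $f(C_t\setminus S)\ge z_t-m/4$. Hence

$$d_t(S)\ge(1-\alpha)(1-z_t)-m/4.$$

In the single-label run, the time average of the right side has expectation at least $m/4$. The exceptional event costs at most $2p$. Some fixed $S$ attains the average over $S$. □

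### A.5 Upper Bounds for Mixed Streams

**Proof of the upper bounds in Theorem 4.** The learner calibrates, tests whether the deficit is additive, and displays $\mathcal Y$ if it is not. Take $c=\alpha/2$. Implied constants depend on $r,\alpha,\varepsilon$.

*Calibration.* Run DCCP with any bounded scores for $n$ steps, using $\eta=\bar\tau\sqrt{c/n}$. Let $\Pi$ be the rule that picks one of these $n$ learner states uniformly and draws a set from it. Given this phase, let $G(S)$ be the mean of $d(S)$ under $\Pi$ on a fresh instance.

We have $G(\emptyset)=0$ and $nG(\{k\})=\sum_{t\le n}\mathbb E[d_t(\{k\})\mid\mathcal F_{t-1}]$. Theorem 1(i) and the martingale variance bound give $\mathbb E|G(\{k\})|\le7/\sqrt{cn}$. Choose $n=O(K^2)$ so that $\sum_k\mathbb E|G(\{k\})|\le\varepsilon/4$.

The function $G$ has Fourier degree at most $r$. Let $\omega^2=\sum_{|J|\ge2}\widehat G(J)^2$. The linear functional

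$$G\mapsto G(S)-G(\emptyset)-\sum_{k\in S}[G(\{k\})-G(\emptyset)]$$

vanishes on characters of degree at most one. It has magnitude at most $2r+2$ on the other characters of degree at most $r$, of which there are at most $K^r$. By Cauchy–Schwarz,

$$\Big|G(S)-\sum_{k\in S}G(\{k\})\Big|\le(2r+2)K^{r/2}\omega.\tag{10}$$

Let $\omega_0$ be the value of $\omega$ at which the right side equals $\varepsilon/4$.

*The test.* Draw independent uniform sets $U,U'$. Exchange each label's two memberships independently with probability $1/2$, obtaining $\tilde U,\tilde U'$. Put

$$Q=G(U)+G(U')-G(\tilde U)-G(\tilde U').$$

Given the exchanges, a character $J$ contributes zero unless the exchanged labels split $J$. If they do, it contributes four distinct characters in $(U,U')$, and different sets $J$ contribute different characters. Every $J$ with $|J|\ge2$ is split with probability at least $1/2$, so $\mathbb EQ^2\ge2\omega^2$.

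The variable $Q$ has degree at most $2r$ in $3K$ independent uniform signs. Bonami's lemma states that a polynomial $P$ of degree at most $j$ in such signs satisfies $\mathbb EP^4\le9^j(\mathbb EP^2)^2$ (O'Donnell, 2014, Chapter 9). The Paley–Zygmund inequality then gives $\mathbb P(|Q|\ge\omega)\ge9^{-2r}/4$. With probability at least $1-\varepsilon/8$, one of $O(1)$ independent copies therefore has $|Q|\ge\omega$.

To observe $G(U)$, draw $C$ from $\Pi$ and display $C\cup U$ with probability $1-\alpha$, and $C\setminus U$ otherwise. The outcome has mean $G(U)$ plus a constant that cancels in $Q$. By Hoeffding's inequality, $O(\omega_0^{-2})=O(K^r)$ steps estimate all copies within $\omega_0/3$, with probability at least $1-\varepsilon/8$.

*Prediction.* If any estimate exceeds $\omega_0/2$ in magnitude, display $\mathcal Y$ from then on. This has $d_t(S)\le0$ for all $S$. Otherwise, use $\Pi$. Unless the test fails, $\Pi$ is used only when $\omega<\omega_0$.

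For $T\ge a'K^r$, four terms contribute at most $\varepsilon T/4$ each to $\mathbb ED(S)$: the first two phases, failure of the test, the singleton deficits, and the error in (10).

On a single-label stream, $G$ is additive and $Q=0$. So $\Pi$ is used unless the test fails, and $|G(\mathcal Y)|\le\sum_k|G(\{k\})|$. This gives $\mathbb ED(\mathcal Y)\ge-\varepsilon T$ and proves (i).

For (ii), take $r=K$ and bound the number of characters by $2^K$. The number of copies and the number of steps per copy are then both $2^{O(K)}$. □
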